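\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\Pol}{\mathcal P}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Fewer instrument values than control functions]{Identification of
Treatment Effects with Fewer Instrument Values than Control Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a triangular model in which the mean outcome is a linear combination
of $K$ known functions of the control variable, with coefficients that vary
freely with a continuous treatment. Recovering the coefficients takes an
instrument with $M\ge K$ values. This paper shows that the average structural
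function can be recovered with fewer, and determines how many fewer for
polynomials in any smooth increasing transformation of the control variable.
Some first stage identifies it on a set of positive probability if and only if
$M\ge (K+1)/2$. Some stochastically ordered first stage identifies it at almost
all treatment levels chosen in $r$ of the instrument groups if and only if
$M\ge(2K+r)/3$. Identification with probability one requires $M\ge K$. For
polynomials in the control variable itself and equally likely instrument
values, an explicit first stage gives identification between the $1-M/K$ and
$M/K$ quantiles of the treatment, and no first stage extends this range by more
than $O(\log K/K)$. The first stages that attain these bounds are special, and
can be implemented by randomizing nonlinear price schedules.
\end{abstract}

\maketitle

\noindent{\small\textsc{Keywords:} Order condition; Range condition; Discrete
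instruments; Control variable; Average structural function; Quadrature.}

\section{Introduction}

Instruments often take few values, while treatments such as dosage or
expenditure take many. In a triangular model, the rank of an individual's
treatment within her instrument group is a control variable (Imbens and Newey,
2009). With $M$ groups, at most $M$ ranks are observed at any treatment level.
The average structural function (ASF; Blundell and Powell, 2003) averages over
all ranks, so further restrictions are needed to identify it.

Newey and Stouli (2025) study two such restrictions. In the first, the mean
outcome is linear in $J$ known functions of the treatment. Their Theorem 9
gives the order condition $M\ge J$ for this model. In the second, the mean
outcome is linear in $K$ known functions of the control variable. Their
Remark 6 notes that conditional nonsingularity, which identifies the
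coefficients, then requires $M\ge K$. Their Theorem 5, however, shows that the
ASF needs only a weaker range condition. They give no order condition for it.

This paper asks how many instrument values the range condition can save. The
range condition holds at a treatment level when the ranks observed there are
the nodes of a quadrature rule. At a single level, Gaussian quadrature suggests
that $K/2$ values should do. But ranks are values of distribution functions. As
the treatment level rises, every node has to move upward, starting from zero and
ending at one. The problem is to find how far a quadrature rule can travel in
this way.

The first contribution is a set of exact order conditions for polynomial
control functions. Identification on a set of positive probability is possible
precisely when $M\ge(K+1)/2$, and identification with probability one precisely
when $M\ge K$. There is a third threshold between these. With a stochastically
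ordered instrument and $M<K$, the ASF is never identified over the whole
treatment distribution of any of the $K-M$ lowest or $K-M$ highest groups, and
it can be so identified for all other groups at once. The dose-response curve
over the full range of one group thus requires $(2K+1)/3$ instrument values.
The necessity statements hold for every Chebyshev system of control functions.

The second contribution is to locate the treatment levels at which
identification is possible. For polynomials in the rank and groups of equal
size, the largest attainable probability of this set lies between $2M/K-1$ and
$2M/K-1+O(\log K/K)$. The upper bound allows distribution functions to cross
and quadrature weights to be negative. It rests on an inequality for the mean of
the nodes of a quadrature rule that, to my knowledge, is new.

Related identification results recover all the coefficients, and so use one
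instrument value for each. This is the case in Masten and Torgovitsky (2016)
for known treatment functions, and in Brinch, Mogstad and Wiswall (2017) for
polynomial marginal treatment effects. Results for binary instruments use
scalar outcome heterogeneity (D'Haultf{\oe}uille and F\'evrier, 2015;
Torgovitsky, 2015), covariates (Caetano and Escanciano, 2021), or restrictions
on a copula (Chernozhukov et al., 2024). Here heterogeneity has any dimension,
there are no covariates, and nothing links different treatment levels. The
tools come from numerical integration and approximation theory, and are
credited where they are used.

Section 2 sets out the model, and Section 3 expresses the range condition in
terms of the first stage. Section 4 contains the order conditions. Section 5
discusses their scope, and Section 6 lists what remains open. The Appendix
contains the proofs.

\section{Modeling framework}

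\subsection{Triangular model}

The outcome $Y$ and the scalar treatment $X$ satisfy
\[
Y=g(X,\varepsilon),\qquad X=h(Z,\eta),
\]
where $\varepsilon$ has any dimension and $Z$ has support $\{1,\dots,M\}$. I
call the subpopulation with $Z=z$ \emph{group $z$}. Let $F_z$ be the
distribution function of $X$ in that group, and call $(F_1,\dots,F_M)$ the
\emph{first stage}. The control variable is $V=F_Z(X)$.

\begin{ass}\label{a1}
(i) $(\varepsilon,\eta)$ is independent of $Z$, $\eta$ is a continuously
distributed scalar, and $h(z,\cdot)$ is strictly increasing.
(ii) Each $F_z$ has a density $f_z$.
(iii) $E|Y|<\infty$, and for a known square integrable
$q:(0,1)\to\mathbb R^K$ and an unknown measurable $p_0$,
\[
E[g(x,\varepsilon)\mid V=v]=p_0(x)'q(v)\quad\text{for all }(x,v).
\]
\end{ass}

This assumption is maintained throughout. It makes $V$ uniform and independent
of $Z$. With $\bar q=\int_0^1q(v)\,dv$, the regression function and the ASF are
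\begin{equation}\label{crf}
E[Y\mid X,Z]=p_0(X)'q(F_Z(X)),\qquad
\mu(x)=E[g(x,\varepsilon)]=p_0(x)'\bar q .
\end{equation}
I take $f_z(x)=0$ wherever $F_z(x)\in\{0,1\}$. The first stage is
\emph{ordered} if the groups can be labeled so that $F_1\le\dots\le F_M$, and
that labeling is then used. It is ordered whenever a change of instrument value
moves everybody's treatment in the same direction.

\subsection{Known functions of the control variable}

\begin{ass}\label{a2}
$q$ is continuous, its first component is $1$, and for every $b\ne0$ the
function $b'q$ has at most $K-1$ zeros in $(0,1)$.
\end{ass}

Such a $q$ is a Chebyshev system. The main case is the following.

\begin{ass}\label{a3}
$q=(1,\psi,\dots,\psi^{K-1})'$, where $\psi$ maps $(0,1)$ onto a possibly
unbounded interval $(\alpha,\beta)$ and has a continuous positive derivative.
\end{ass}

Assumption \ref{a3} implies Assumption \ref{a2}. It includes polynomials in
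$V$, and polynomials in the normal score $\Phi^{-1}(V)$ used by Chernozhukov et
al.\ (2020). Let $G$ be the distribution of $\psi(V)$, and let $\Pol_j$ be the
space of real polynomials of degree at most $j$.

\begin{rem}
No order condition can hold for arbitrary $q$. Let $M=2$, with positive
densities and $F_1<F_2$ on the interior of a common interval of support. The
map $T=F_2\circ F_1^{-1}$ has no fixed point in $(0,1)$, so a bounded solution
of $\varphi\circ T=-\varphi$ can be chosen freely on $[1/2,T(1/2))$. Let $q$
consist of $1$ and any $K-1$ linearly independent solutions with mean zero. By
\eqref{crf}, $\mu(x)$ is the simple average of the two group regressions at
$x$, whatever $K$ is.
\end{rem}

\section{Identification}

The ASF is \emph{identified on} a Borel set $B$ if any two structures that
satisfy Assumption \ref{a1} and generate the observed distribution of $(Y,X,Z)$
have the same $\mu(X)$ almost surely on $\{X\in B\}$.

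Given $X=x$, the control variable takes the values $F_z(x)$ for which
$f_z(x)>0$. The range condition of Newey and Stouli (2025), that $\bar q$ lies
in the range of $E[q(V)q(V)'\mid X=x]$, therefore holds on
\[
\I=\bigl\{x:\ \bar q\in\operatorname{span}\{q(F_z(x)):f_z(x)>0\}\bigr\}.
\]
When $M<K$, write $k=K-M$ for the shortfall in instrument values. Under
Assumption \ref{a3}, let
\[
\omega_x(\xi)=\prod_{z=1}^M\bigl\{\xi-\psi(F_z(x))\bigr\}.
\]
This is defined when all the ranks lie in $(0,1)$, and by continuity for all $x$
when $\psi$ is bounded.

\begin{thm}\label{t1}
(i) The ASF is identified on $B$ if and only if $\Pr(X\in B\setminus\I)=0$.

(ii) Let Assumption \ref{a3} hold, let $M<K$, and let $\omega_x$ be defined. If
$x\in\I$, then
\begin{equation}\label{orth}
\int\omega_xR\,dG=0\quad\text{for all }R\in\Pol_{k-1}.
\end{equation}
Conversely, if \eqref{orth} holds, the ranks $F_z(x)$ are distinct, and every
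$f_z(x)$ is positive, then $x\in\I$ and
\begin{equation}\label{formula}
\mu(x)=\sum_{z=1}^Mw_z(x)E[Y\mid X=x,Z=z],\qquad w_z(x)=\int\ell_z\,dG,
\end{equation}
where $\ell_1,\dots,\ell_M$ are the Lagrange polynomials for the zeros of
$\omega_x$.
\end{thm}

Part (i) is a local form of Theorem 5 of Newey and Stouli (2025). Part (ii) is
Jacobi's classical criterion for the exactness of a quadrature rule. They reduce
the problem to finding how large $\I$ can be.

\section{Order conditions}

\subsection{Identification with positive probability and with probability one}

\begin{thm}\label{t2}
Let Assumption \ref{a2} hold.

(i) If $\Pr(X\in\I)>0$, then $M\ge(K+1)/2$. Under Assumption \ref{a3}, if
$M\ge(K+1)/2$, then for some ordered first stage $\I$ contains an interval of
positive probability.

(ii) There is a first stage with $\Pr(X\in\I)=1$ if and only if $M\ge K$.
\end{thm}

The construction in (i) uses the familiar one-parameter family of
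quasi-orthogonal polynomials (Shohat, 1937). The obstruction in (ii) lies in the
tails. At the lowest treatment levels all observed ranks are near zero, and
fewer than $K$ such ranks cannot reproduce $\bar q$.

\begin{rem}
Known treatment functions allow no saving of this kind. Suppose the mean outcome
is a polynomial of degree $J-1\ge M$ in $x$, with coefficients that depend
freely on $v$. Adding $a(V)\prod_z\{x-F_z^{-1}(V)\}$ to $g(x,\varepsilon)$ leaves
the data unchanged. For any $x_0$, a suitably small $a(V)$ with the sign of the
product at $x_0$ raises $\mu(x_0)$.
\end{rem}

\subsection{Identification throughout an instrument group}

Call group $z$ \emph{covered} if $\Pr(X\in\I\mid Z=z)=1$. In an experiment,
coverage of the status quo group means that the ASF is identified at almost all
treatment levels chosen without intervention. By the proof of Theorem \ref{t1},
coverage is also necessary and sufficient for identification of
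$E[\mu(X)\mid Z=z]$, when this exists. That parameter is the mean outcome the
group would have if its treatments were reassigned at random.

\begin{thm}\label{t3}
Let Assumption \ref{a2} hold, and let $M<K$.

(i) If the first stage is ordered and group $z$ is covered, then
\begin{equation}\label{middle}
K-M<z\le 2M-K .
\end{equation}

(ii) Under Assumption \ref{a3}, there is an ordered first stage that covers
every group satisfying \eqref{middle}.

Hence, under Assumption \ref{a3}, some ordered first stage covers $r\ge1$ groups
if and only if $3M\ge2K+r$.
\end{thm}

Each missing instrument value costs the coverage of one group at each end of
the ordering. With $K=7$, for example, four values can identify the ASF on an
interval, five can identify it throughout the middle group, and seven are needed
for the whole population.

To prove (ii), I split the population at a moving rank and require
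\eqref{orth} on each side separately. This gives multiple orthogonal polynomials
of the type introduced by Angelesco (1919). Borges (1994) uses multiple
orthogonality to build quadrature rules with shared nodes, and dos Santos (2017)
studies monotonicity of the zeros for Jacobi weights. The proof here shows that
every node increases with the splitting point, for any $G$ allowed by
Assumption \ref{a3}.

\begin{rem}
The ordering matters. If $M\ge(K+3)/2$, one can choose $M-1$ groups as in Theorem
\ref{t2}(i) and place the support of the last group inside the resulting
interval. That group is covered, but its distribution function may cross the
others.
\end{rem}

\subsection{The range of identified treatment levels}

When a group is covered, $\Pr(X\in\I)$ can be brought close to one by making
the other groups small. With groups of equal size there is a limit. Let $F_X$
be the marginal distribution function of $X$.

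\begin{thm}\label{t4}
Let $q(v)=(1,v,\dots,v^{K-1})'$, let $K/2<M<K$, and let $\Pr(Z=z)=1/M$ for all
$z$.

(i) There is an ordered first stage for which $\I$ contains every $x$ with
\[
1-\frac MK<F_X(x)<\frac MK .
\]

(ii) There is an absolute constant $C$ such that, for every first stage,
ordered or not, every $x\in\I$ satisfies
\[
1-\frac MK-C\,\frac{\log K}{K}\le F_X(x)\le\frac MK+C\,\frac{\log K}{K}.
\]
If $K=M+1$ or $K=2M-1$, this holds with $C=0$.
\end{thm}

The supremum of $\Pr(X\in\I)$ over first stages is therefore
\[
\frac{2M}{K}-1+O\Bigl(\frac{\log K}{K}\Bigr),
\]
uniformly in $M$. Up to the remainder, it rises linearly from zero at $M=K/2$
to one at $M=K$. There is no remainder for instruments with two or three values.

The first stage in (i) is explicit. For $x\in(0,1)$, the ranks
$F_1(x)<\dots<F_M(x)$ are the zeros in $v$ of
\begin{equation}\label{rod}
\frac{d^k}{dv^k}\Bigl[v^k(v-1)^k\prod_{i=1}^{M-k}(v-x^i)\Bigr].
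\end{equation}
Any other treatment scale is obtained by a smooth increasing transformation.

Since $F_X(x)$ is the average of the ranks, part (ii) bounds the mean node of
any $M$-point rule on $[0,1]$ that is exact for $\Pol_{K-1}$. The closest work I
know is by Bloom, Lubinsky and Stahl (1993), who study the limiting node
distributions of convergent sequences of interpolatory rules. Convergence
restricts the weights, whereas identification places no restriction on their
sign or size.

\section{Discussion of the order conditions}

\subsection{Examples}

\begin{example}
Let $q(v)=(1,v,v^2,v^3)'$ and $M=3$. For $x\in(0,1)$, \eqref{rod} gives
\[
F_2(x)=x,\qquad F_{1}(x),\,F_3(x)=\frac{3+2x\mp\sqrt{9-4x+4x^2}}{8}.
\]
Here $F_1$ rises from $0$ to $1/4$ and $F_3$ from $3/4$ to $1$. Conditional
nonsingularity fails at every $x$, yet the ASF is identified on the whole
support of group 2. With equal group sizes this is the interquartile range of
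$X$. By Theorem \ref{t4}, no other first stage does better.
\end{example}

\begin{example}\label{tariff}
A consumer with marginal valuation $\eta$ maximizes $\eta x-T_Z(x)$, where
$T_Z$ is a randomly assigned smooth, strictly convex price schedule. At an
interior solution $T_Z'(X)=\eta$. Suppose that $\eta$ has a known distribution
and that mean outcomes are polynomials in $\eta$, so that $\psi$ is its quantile
function. The zeros of $\omega_x$ are then the marginal prices $T_z'(x)$, which
the experimenter chooses. Condition \eqref{orth} involves only these prices and
the first $K-1$ moments of $\eta$. With two schedules and a quadratic model it
reads
\[
\{E[\eta]-T_1'(x)\}\{T_2'(x)-E[\eta]\}=\operatorname{Var}(\eta).
\]
\end{example}

\subsection{Exact and approximate identification}

The necessity results apply to every first stage in their scope. The sufficiency
results concern special ones. When $M<K$, \eqref{orth} imposes $k$ equations at
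each treatment level, and there is no reason for a naturally occurring
instrument to satisfy them on an interval. The instrument must also be strong.
For $M=2$ and $q=(1,v,v^2)'$, \eqref{orth} forces
$|F_2(x)-F_1(x)|\ge1/\sqrt3$. The constructions are most relevant when the
first stage can be designed, as in Example \ref{tariff}.

Small design errors cause small biases. Suppose $\bar q=\sum_zw_zq(v_z)$, every
$f_z(x)$ is positive, and $|F_z(x)-v_z|\le\delta$. If $v\mapsto p_0(x)'q(v)$ has
Lipschitz constant $\Lambda$, then \eqref{crf} gives
\[
\Bigl|\sum_zw_zE[Y\mid X=x,Z=z]-\mu(x)\Bigr|\le\Lambda\delta\sum_z|w_z|.
\]
Under Assumption \ref{a3} with $K=2M-1$, the rule \eqref{formula} is exact for
$\ell_z^2$. Its weights are then positive and sum to one. In other cases the
weights can be large, and they can be computed from the first stage before any
outcomes are collected.

\section{Conclusion}

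With known control functions, the order condition depends on where the ASF is
to be identified. For polynomial models, about $K/2$ instrument values can
suffice for an interval, about $2K/3$ for a whole group of an ordered
instrument, and $K$ are needed for the population. Three questions remain. I
conjecture that Theorem \ref{t4}(ii) always holds with $C=0$, but have proved
this only in the two extreme cases. I have not shown that the bound of Theorem
\ref{t3} is attained for Chebyshev systems outside Assumption \ref{a3}. Nor have
I determined how many groups can be covered when distribution functions may
cross.

\appendix
\section{Proofs}

Standard properties of orthogonal polynomials are taken from Szeg\H{o} (1975).
For a positive weight on an interval, the monic orthogonal polynomial $P_j$ has
$j$ simple interior zeros, and it has the least norm among monic polynomials of
degree $j$. Its zeros are the eigenvalues of multiplication by the variable,
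compressed to $\Pol_{j-1}$. Also $P_j'P_{j-1}-P_jP_{j-1}'>0$ on the real line.

\subsection{Proof of Theorem \ref{t1}}

Part (i). For $x\in\I$, write $\bar q=\sum_zw_zq(F_z(x))$, summing over groups
with $f_z(x)>0$. By \eqref{crf}, $\mu(x)=\sum_zw_zE[Y\mid X=x,Z=z]$ for almost
every such $x$. So the ASF is identified on $\I$.

Let $\Delta(x)$ be the projection of $\bar q$ on the orthogonal complement of
$\{q(F_z(x)):f_z(x)>0\}$. It is bounded and measurable, and it is nonzero
exactly when $x\notin\I$. Append $V$ to $\varepsilon$, and add $\Delta(x)'q(V)$
to the outcome function. Assumption \ref{a1} still holds. The data are unchanged
because $\Delta(X)'q(V)=0$ almost surely, while $\mu(x)$ increases by
$\|\Delta(x)\|^2$.

Part (ii). If $x\in\I$, the $G$-integral of any element of $\Pol_{K-1}$ is a
fixed linear combination of its values at zeros of $\omega_x$. Applying this to
$\omega_xR$ gives \eqref{orth}. Conversely, let the zeros $\xi_z$ of $\omega_x$
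be distinct. Each $Q\in\Pol_{K-1}$ equals $\omega_xR+\sum_zQ(\xi_z)\ell_z$ for
some $R\in\Pol_{k-1}$. Under \eqref{orth}, $\int Q\,dG=\sum_zw_z(x)Q(\xi_z)$.
Hence $\bar q=\sum_zw_z(x)q(F_z(x))$. \qed

\subsection{Proof of Theorem \ref{t2}}

The first lemma supplies the necessary conditions. The second turns a moving
quadrature rule into a first stage.

\begin{lem}\label{l1}
Under Assumption \ref{a2} there is $\delta>0$, depending only on $q$, with the
following property. If $M<K$ and $x\in\I$, then at least $k$ of the ranks
$F_z(x)$ exceed $\delta$, and at least $k$ are less than $1-\delta$.
\end{lem}

\begin{proof}
Let $c_0=\min_{\|b\|=1}\int|b'q|>0$. Choose $\delta\in(0,1)$ with
$2(K\delta\int\|q\|^2)^{1/2}<c_0$. Let $N=\{F_z(x):f_z(x)>0\}$, and suppose that
at most $k-1$ points of $N$ exceed $\delta$. Immediately to the right of each of
these, within distance $\delta$, add a new point. There are now at most
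$M+k-1=K-1$ points. Add points of $(0,\delta)$ until there are exactly $K-1$.

Some $b'q$ with $\|b\|=1$ vanishes at all these points. An element of a
$K$-dimensional Chebyshev system with $K-1$ interior zeros changes sign at each
of them and has no other zero (Karlin and Studden, 1966, Chapter I). After
changing the sign of $b$ if needed, $b'q\ge0$ outside a set $E$ of measure at
most $K\delta$. Since $b'q$ vanishes on $N$ and $x\in\I$, we have $\int b'q=0$.
Thus $c_0\le\int|b'q|\le2\int_E\|q\|<c_0$, a contradiction. The second
assertion is symmetric.
\end{proof}

\begin{lem}\label{l2}
Let Assumption \ref{a3} hold and let $M<K$. Suppose that
$\xi_1<\dots<\xi_M$ map $(0,1)$ into $(\alpha,\beta)$ with continuous positive
derivatives, and that $\prod_z\{\xi-\xi_z(x)\}$ is $G$-orthogonal to
$\Pol_{k-1}$ for each $x$. Then there is an ordered first stage with
$F_z=\psi^{-1}\circ\xi_z$ on $(0,1)$ and $(0,1)\subset\I$.
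\end{lem}

\begin{proof}
Extend $\psi^{-1}\circ\xi_z$ to a continuous function that is linear on $[-1,0]$
and on $[1,2]$, with $F_z(-1)=0$ and $F_z(2)=1$. These are ordered, absolutely
continuous distribution functions. They are generated by a uniform $\eta$ and
$h(z,\cdot)=F_z^{-1}$. Theorem \ref{t1}(ii) gives $(0,1)\subset\I$.
\end{proof}

Part (i). Suppose $K\ge2M$. By Assumption \ref{a2}, the vectors $q(v)$ at any
$K$ distinct points are linearly independent. So any two representations of
$\bar q$ that use at most $M$ points each coincide. Since $\bar q\ne0$, there is a
point $v^*$ that appears in every such representation. Hence
\[
\I\subset\bigcup_z\{x:f_z(x)>0,\ F_z(x)=v^*\}.
\]
Each set on the right is Lebesgue null, because $\Pr(V=v^*\mid Z=z)=0$.

For the converse, the case $M\ge K$ is treated in part (ii), so let
$M<K\le2M-1$. Let $P_j$ be the monic orthogonal polynomials of $G$. Then
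$P_M-cP_{M-1}$ is orthogonal to $\Pol_{M-2}\supset\Pol_{k-1}$. For $c$ near zero
it has $M$ simple zeros in $(\alpha,\beta)$. They have positive derivatives in
$c$, because $(P_M/P_{M-1})'>0$. Rescale $c$ to $(0,1)$ and apply Lemma \ref{l2}.

Part (ii). Let $M<K$. On the set where $F_X(x)\le\delta\min_z\Pr(Z=z)$, all
ranks are at most $\delta$. This set has positive probability, and by Lemma
\ref{l1} it is disjoint from $\I$. If $M\ge K$, take $F_z(x)=x^{1/z}$ on
$(0,1)$. The ranks are ordered and distinct, so the vectors $q(F_z(x))$ span
$\mathbb R^K$. \qed

\subsection{Proof of Theorem \ref{t3}}

Part (i). Let group $z$ be covered. Since $V$ is uniform in that group, some
$x\in\I$ has $F_z(x)\le\delta$. By the ordering, at most $M-z$ ranks at $x$
exceed $\delta$, so Lemma \ref{l1} gives $M-z\ge k$. Likewise some $x\in\I$ has
$F_z(x)\ge1-\delta$, which gives $z-1\ge k$. This is \eqref{middle}.

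Part (ii). The number of groups satisfying \eqref{middle} is $r=M-2k$ if this is
positive. Otherwise there is nothing to prove.

\emph{Step 1: a rule with a multiple node.} Fix $c\in(\alpha,\beta)$. Call a
polynomial in $\Pol_M$ \emph{balanced} if it is $G$-orthogonal to $\Pol_{k-1}$
on $(\alpha,c)$ and on $(c,\beta)$ separately. A nonzero balanced polynomial
changes sign at least $k$ times in each interval. Otherwise its product with some
nonzero element of $\Pol_{k-1}$ would have constant sign there.

It follows that $(\xi-c)^rQ$ is not balanced for any nonzero
$Q\in\Pol_{2k-1}$. The $2k$ linear equations that make $(\xi-c)^rQ_c$ balanced,
with $Q_c$ monic of degree $2k$, are therefore nonsingular. The zeros of $Q_c$
satisfy
\[
\alpha<y_1<\dots<y_k<c<y_{k+1}<\dots<y_{2k}<\beta .
\]
They are continuously differentiable in $c$, because $G$ has a continuous
density.

\emph{Step 2: every node increases with $c$.} Use dots for derivatives in $c$
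and primes for derivatives in $\xi$. Put
\[
A=(\xi-c)Q_c,\qquad B=rQ_c-(\xi-c)\dot Q_c .
\]
Differentiate the balance equations in $c$. The boundary terms vanish because
$r\ge1$, so $(\xi-c)^{r-1}B$ is balanced. So is $(\xi-c)^{r-1}A$. The polynomials
$A$ and $B$ are linearly independent, since $A(c)=0\ne B(c)$.

Every nontrivial combination of $A$ and $B$ thus has at least $2k$ sign changes
and degree at most $2k+1$. It cannot have a multiple real zero. Hence $A'B-AB'$
has no real zero. At $\xi=c$ it equals $rQ_c(c)^2$, so it is positive
everywhere. Using $\dot Q_c(y_j)=-Q_c'(y_j)\dot y_j$, its value at $y_j$ is
\[
(y_j-c)^2Q_c'(y_j)^2\,\dot y_j .
\]
Therefore $\dot y_j>0$ for all $j$.

\emph{Step 3: separating the multiple node.} Replace $(\xi-c)^r$ by
$\prod_{i=0}^{r-1}(\xi-c-i\lambda)$, keeping the split at $c$. On an open
neighborhood of $(\alpha,\beta)\times\{0\}$ in the $(c,\lambda)$ plane, the
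balance equations remain nonsingular. Shrinking the neighborhood if needed, the
zeros $y_j(c,\lambda)$ remain simple, interior and continuously differentiable,
with $y_k<c$ and $c+(r-1)\lambda<y_{k+1}$.

Now let $\lambda$ be a smooth positive function of $c$. On any compact set of
values of $c$, all $M$ zeros are distinct and have positive total derivatives,
provided $\lambda$ and $|\dot\lambda|$ are small enough on that set. Take
$\lambda=\sum_n\gamma_n\chi_n$, where $(\chi_n)$ is a smooth, locally finite
partition of unity on $(\alpha,\beta)$ with compact supports. For small enough
$\gamma_n>0$ these requirements hold at every $c$, and $\lambda(c)\to0$ at both
ends.

Put $c=\psi(x)$ and apply Lemma \ref{l2}. The zeros with indices
$k+1,\dots,M-k$ are the numbers $c+i\lambda(c)$, and they run from $\alpha$ to
$\beta$. The corresponding groups therefore put probability one on
$(0,1)\subset\I$. \qed

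\subsection{Proof of Theorem \ref{t4}}

Write $m=M-k\ge1$, so that $K=2k+m$. For a polynomial $Q$, let $e(Q)$ be the
sum of its zeros, counted with multiplicity.

\begin{lem}\label{l3}
Let $\omega$ be monic of degree $M$, with all its zeros in $[0,1]$, and suppose
$\int_0^1\omega R=0$ for all $R\in\Pol_{k-1}$. Then
\[
e(\omega)\ge kM/K-C\log K
\]
for an absolute constant $C$. If $k=1$ or $m=1$, then $e(\omega)\ge kM/K$.
\end{lem}

\begin{proof}
The admissible polynomials form a compact set, so we may assume that $\omega$
minimizes $e$. Below, $C$ denotes absolute constants that may change from line
to line.

\emph{Step 1: the form of a minimizer.} Let $s$ be the monic polynomial with a
simple zero at each zero of $\omega$ in $(0,1]$ of odd multiplicity. Then
$W=\omega/s$ is nonnegative on $[0,1]$. Since $\int\omega s>0$, the degree $d$ of
$s$ is at least $k$.

Suppose $d>k$, and let $P_{d-1}$ be the monic orthogonal polynomial for the
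weight $W$. For small $t>0$, the polynomial $(s+tP_{d-1})W$ is admissible.
Orthogonality is preserved because $d-1\ge k$. Interior zeros of $s$ stay real
and interior, and a zero at $1$ moves left because $P_{d-1}(1)>0$ and $s'(1)>0$.
The sum of the zeros falls by $t$, a contradiction. So $s$ is the orthogonal
polynomial of degree $k$ for $W$, and $W$ has degree $m$.

Next suppose that $W$ has a zero $c\ge1/2$. Then $W=(v-c)^2W_1$ with $W_1\ge0$.
For $y\in[0,1]$, let $s_y$ be the monic orthogonal polynomial of degree $k$ for
$(v-y)^2W_1$. Then $e(s_y)$ is the trace of multiplication by $v$, compressed to
the hyperplane $(v-y)\Pol_{k-1}$ of $\Pol_k\subset L^2(W_1)$. This equals the
trace on $\Pol_k$ minus $\int vn_y^2W_1$, where $n_y$ is the unit normal to the
hyperplane. The last integral lies in $(0,1)$, so $e(s_0)<e(s_c)+1\le e(s_c)+2c$.
The admissible polynomial $v^2W_1s_0$ then has a smaller sum of zeros than
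$\omega$. Hence all zeros of $W$ lie in $[0,1/2)$.

\emph{Step 2: a comparison function.} Rescale $s$ so that $S=s^2W$ has
$\int_0^1S=1$. This polynomial has degree $K$. Markov's inequality
$\max|S'|\le2K^2\max|S|$ on $[0,1]$ gives $S\le4K^2$ there. Let $u=\log S$.

Regard functions on $[0,1]$ as even periodic functions of $\theta$, through
$v(\theta)=(1-\cos\theta)/2$. Let $\av{\cdot}$ denote the average over
$[-\pi,\pi]$. With $L(\theta)=\log|2\sin(\theta/2)|=-\sum_{j\ge1}\cos(j\theta)/j$,
\begin{equation}\label{logid}
\log|v(\theta)-v(\phi)|=L(\theta-\phi)+L(\theta+\phi)-\log4 .
\end{equation}
So $\av{\cos\theta\,\log|v(\theta)-y|}=2y-1$ for $y\in[0,1]$. In particular,
\[
\av{u\cos}=2e(S)-K\le4e(\omega)-K .
\]

I compare $u$ with the extremal potential from the theory of incomplete
polynomials (Lorentz, 1977; Saff and Totik, 1997). Let $a=(m/K)^2$, and let
$\sigma$ be the sum of a mass $m$ at zero and the measure
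\[
d\rho(y)=\frac{K}{\pi y}\sqrt{\frac{y-a}{1-y}}\,dy\quad\text{on }(a,1).
\]
Cauchy's formula gives
\[
\int\frac{d\sigma(y)}{\zeta-y}=\frac K\zeta\sqrt{\frac{\zeta-a}{\zeta-1}}
=\frac K\zeta+\frac{K(1-a)}{2\zeta^2}+O(\zeta^{-3}).
\]
Thus $\sigma$ has mass $K$ and first moment $K(1-a)/2=2kM/K$, and $\rho$ has mass
$2k$. The transform is positive on $(0,a)$ and has purely imaginary boundary
values on $(a,1)$. So, for a suitable constant,
\[
u_0(\zeta)=\int\log|\zeta-y|\,d\sigma(y)+\text{const}
\]
is increasing on $(0,a)$ and zero on $[a,1]$. Also $\av{u_0\cos}=4kM/K-K$.
Therefore
\begin{equation}\label{goal}
4\{e(\omega)-kM/K\}\ge\av{(u-u_0)\cos^+}-\av{(u-u_0)\cos^-},
\end{equation}
where $\cos^+$ and $\cos^-$ are the positive and negative parts of the cosine.
They are supported on $v\le1/2$ and $v\ge1/2$ respectively.

\emph{Step 3: the region $v\ge1/2$.} I claim that $u\le u_0+\log(4K^2)$ there.
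For $v\ge a$ this is the bound on $S$. Fix $v$ with $1/2\le v<a$, and let
\[
\widetilde S(\zeta)=s(\zeta)^2W(v)(\zeta/v)^m .
\]
For each zero $c$ of $W$ and each $y\ge v$, we have $(y-c)/(v-c)\ge y/v$. So
$0\le\widetilde S\le S\le4K^2$ on $[a,1]$. The function $\log|\widetilde S|-u_0$
is subharmonic off $[a,1]$, since the terms $m\log|\zeta|$ cancel, and it is
bounded near infinity. By the maximum principle it is at most $\log(4K^2)$. As
$\widetilde S(v)=S(v)$, the claim follows, and
\begin{equation}\label{right}
\av{(u-u_0)\cos^-}\le C\log K .
\end{equation}

\emph{Step 4: a competing polynomial.} Let $v(\phi_1),\dots,v(\phi_m)$ be the
zeros of $W$, and put
\[
\tilde u(\theta)=\frac1{2m}\sum_{j=1}^m
\{u_0(\theta-\phi_j)+u_0(\theta+\phi_j)\}\le0 .
\]
Both $-u_0$ and $\cos^+$ are nonnegative, even, and nonincreasing in
$|\theta|\le\pi$. Their level sets are concentric arcs, so rotating one of them
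cannot increase the average of their product. Hence
\begin{equation}\label{rearr}
\av{\tilde u\cos^+}\ge\av{u_0\cos^+}.
\end{equation}

In the variable $\theta\in(0,\pi)$, the density of $\rho$ is at most $K/\pi$. By
\eqref{logid},
\[
\tilde u=\log W+L*\tilde\rho+\text{const},
\]
where $\tilde\rho$ is an even measure on the circle with mass $4k$ and density at
most $K/\pi$. Cut $[0,\pi]$ into $k$ intervals of $\tilde\rho$-mass $2$, and
choose an interior point $t_i$ in each. Let $\tau$ put mass $2$ at each of the
points $\pm t_i$, and let $D=L*(\tau-\tilde\rho)$.

The truncation $L_K=\max(L,-\log K)$ has total variation $2\log(2K)$, and
$\int(L_K-L)\le C/K$. Since $\tau$ and $\tilde\rho$ both give mass $2$ to each
of the $2k$ arcs,
\[
D\le L_K*(\tau-\tilde\rho)+(L_K-L)*\tilde\rho\le4\log(2K)+C=:\kappa .
\]
As $\av D=0$, also $\av{|D|}\le2\kappa$. By \eqref{logid}, a constant multiple
$b$ of $\prod_i\{v-v(t_i)\}$ satisfies $\log(b^2W)=\tilde u+D-\kappa$. So $b$ has
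degree $k$, and
\begin{equation}\label{comp}
b^2W\le1\ \text{on }[0,1],\qquad \av{|\log(b^2W)-\tilde u|}\le C\log K .
\end{equation}

\emph{Step 5: $b$ cannot be much larger than $s$.} The function $s^2+b^2$ is a
nonnegative cosine polynomial of degree $2k$ with positive top coefficient. By
the Fej\'er--Riesz theorem it equals $|H(e^{i\theta})|^2$, where
$H(\zeta)=\sum_{j=0}^{2k}H_j\zeta^j$ has real coefficients, no zeros in the open
unit disc, and $H_0>0$. Jensen's formula gives $\log H_0^2=\av{\log(s^2+b^2)}$.
The top coefficient is $2H_0H_{2k}$, so $H_{2k}>0$.

Let $R=\operatorname{Re}\{e^{-ik\theta}H(e^{i\theta})\}$. This is a polynomial of
degree $k$ in $v$, and its coefficient on $\cos k\theta$ is $H_0+H_{2k}\ge H_0$.
Since $R^2\le s^2+b^2$, we have $\int_0^1R^2W\le2$. Let $\gamma$ be the
coefficient of $s$ on $\cos k\theta$. The zeros of $s$ lie in $[0,1]$, so
\eqref{logid} gives $\gamma^2=4\exp\av{\log s^2}$. The least norm property of $s$
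gives $1/\gamma^2\le2/H_0^2$. Combining these facts,
\[
\av{\log(1+b^2/s^2)}\le\log8 .
\]
Thus $\av{(\log(b^2W)-u)^+}\le\log8$. With \eqref{comp} this gives
$\av{(\tilde u-u)^+}\le C\log K$, and then \eqref{rearr} gives
\[
\av{(u-u_0)\cos^+}\ge-C\log K .
\]
Substituting this and \eqref{right} in \eqref{goal} proves the main inequality.

\emph{Step 6: the exact cases.} If $m=1$, Step 1 forces $W=v$, which determines
$\omega$. The polynomial $(d/dv)^k[v^M(v-1)^k]$ has degree $M$, vanishes at zero
and is orthogonal to $\Pol_{k-1}$, so it is a multiple of $\omega$.
Differentiation preserves the mean of the zeros of a polynomial. Hence
$e(\omega)/M=k/K$.

Let $k=1$ and fix $0\le e_0<M/(M+1)$. It suffices to show that
$\int_0^1\prod_z(v-v_z)\,dv>0$ on the simplex $\{v_z\ge0,\ \sum_zv_z=e_0\}$. This
is clear if $e_0=0$. Otherwise, following an argument of Chebyshev and Hoeffding,
take a minimizer of the integral with as many zero coordinates as possible. With
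the sum of two coordinates fixed, the integral is affine in their product. If two
positive coordinates differed, this affine function would be constant, and one of
them could be moved to zero. So the positive coordinates are equal, and the
minimum is $\int_0^1v^{M-j}(v-e_0/j)^j\,dv$ for some $j\ge1$.

For $j=1$ this is $1/(M+1)-e_0/M>0$. For $j\ge2$, put $c=e_0/j<1/2$. Pairing
$c-t$ with $c+t$ shows that the integral over $[0,2c]$ is nonnegative, and the
integral over $[2c,1]$ is positive.
\end{proof}

Part (i). Let $\Omega_x$ be the polynomial in brackets in \eqref{rod}. It has
degree $K$. Integrating by parts $k$ times shows that $\Omega_x^{(k)}$ is
orthogonal to $\Pol_{k-1}$ on $[0,1]$. By Rolle's theorem and a count of
degrees, for $0\le j\le k$ the polynomial $\Omega_x^{(j)}$ has zeros of order
$k-j$ at $0$ and $1$, and $m+j$ simple zeros in $(0,1)$.

These interior zeros have positive derivatives in $x$. This is clear for $j=0$.
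Suppose it holds for some $j<k$, and let $c_i$ be the zeros of $\Omega_x^{(j)}$,
listed with multiplicity. An interior zero $y$ of $\Omega_x^{(j+1)}$ solves
$\sum_i(y-c_i)^{-1}=0$, so
\[
\frac{dy}{dx}=\frac{\sum_i(y-c_i)^{-2}\,dc_i/dx}{\sum_i(y-c_i)^{-2}}>0 .
\]
Lemma \ref{l2} now gives an ordered first stage with $(0,1)\subset\I$. On this
interval $F_X(x)$ is the mean of the zeros of $\Omega_x^{(k)}$, and hence of
$\Omega_x$. So $F_X(x)=(k+\sum_{i=1}^mx^i)/K$, which increases from $1-M/K$ to
$M/K$.

Part (ii). For $x\in\I$, Theorem \ref{t1}(ii) shows that $\omega_x$ satisfies
the hypotheses of Lemma \ref{l3}. So does $(-1)^M\omega_x(1-v)$. The sums of
their zeros are $MF_X(x)$ and $M\{1-F_X(x)\}$. Apply the lemma to both, divide
by $M$, and use $M>K/2$. The cases $K=M+1$ and $K=2M-1$ are $k=1$ and $m=1$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

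Angelesco, A. (1919). Sur deux extensions des fractions continues alg\'ebriques.
\emph{C. R. Acad. Sci. Paris} 168.

Bloom, T., D. S. Lubinsky and H. Stahl (1993). What distributions of points are
possible for convergent sequences of interpolatory integration rules?
\emph{Constructive Approximation} 9.

Blundell, R. and J. L. Powell (2003). Endogeneity in nonparametric and
semiparametric regression models. In \emph{Advances in Economics and
Econometrics}, Vol.~II. Cambridge University Press.

Borges, C. F. (1994). On a class of Gauss-like quadrature rules.
\emph{Numerische Mathematik} 67.

Brinch, C. N., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete
instrument. \emph{Journal of Political Economy} 125.

Caetano, C. and J. C. Escanciano (2021). Identifying multiple marginal effects
with a single instrument. \emph{Econometric Theory} 37.

Chernozhukov, V., I. Fern\'andez-Val, S. Han and K. W\"uthrich (2024). Estimating
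causal effects of discrete and continuous treatments with binary instruments.
arXiv:2403.05850.

Chernozhukov, V., I. Fern\'andez-Val, W. Newey, S. Stouli and F. Vella (2020).
Semiparametric estimation of structural functions in nonseparable triangular
models. \emph{Quantitative Economics} 11.

D'Haultf{\oe}uille, X. and P. F\'evrier (2015). Identification of nonseparable
triangular models with discrete instruments. \emph{Econometrica} 83.

dos Santos, E. J. C. (2017). Monotonicity of zeros of Jacobi--Angelesco
polynomials. \emph{Proceedings of the American Mathematical Society} 145.

Imbens, G. W. and W. K. Newey (2009). Identification and estimation of
triangular simultaneous equations models without additivity.
\emph{Econometrica} 77.

Karlin, S. and W. J. Studden (1966). \emph{Tchebycheff Systems: With
Applications in Analysis and Statistics}. Interscience.

Lorentz, G. G. (1977). Approximation by incomplete polynomials (problems and
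results). In \emph{Pad\'e and Rational Approximation}. Academic Press.

Masten, M. A. and A. Torgovitsky (2016). Identification of instrumental variable
correlated random coefficients models. \emph{Review of Economics and
Statistics} 98.

Newey, W. K. and S. Stouli (2025). Identification of treatment effects under
limited exogenous variation. cemmap working paper CWP06/25; arXiv:1811.09837,
first posted in 2018.

Saff, E. B. and V. Totik (1997). \emph{Logarithmic Potentials with External
Fields}. Springer.

Shohat, J. (1937). On mechanical quadratures, in particular, with positive
coefficients. \emph{Transactions of the American Mathematical Society} 42.

Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American
Mathematical Society.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments
with small support. \emph{Econometrica} 83.
\par}

\end{document}
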